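# Complexity Thresholds for Stationary Hybrid System Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-period hybrid control problem when the state is one-dimensional and the data are the same in every period. For a two-mode plant without continuous control, the problem is NP-complete on every open interval of poles that meets $(1/2,2)$, and polynomial for all other positive poles. With three modes, it is NP-complete for each fixed positive rational pole other than $1$. Steering a three-mode plant over a free horizon is PSPACE-hard for each positive rational pole other than $1/2$, $1$ and $2$. The finite-horizon reductions store the whole instance in the initial state. Hence the optimal control law has no polynomial-size circuit unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Index Terms.** Hybrid system control, time-invariant systems, NP-completeness, explicit model predictive control, non-integer bases.

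## I. Introduction

Model predictive control (MPC) of a hybrid system solves an $n$-period hybrid control problem (HCP) at every sampling instant. Lee, Im and Atamtürk [1] describe the convex hull of a single period with a scalar state and two modes, and they build their cuts from this case. They also observe that the multi-period problem is NP-hard already in these dimensions, because it contains capacitated lot-sizing.

The hardness of lot-sizing comes from storing a different knapsack item in each period. The synthetic instances of [1], like most plants in MPC, instead repeat one period $n$ times. In the scalar case such an instance consists of a constant number of parameters, and there is no evident place to store the items. We ask whether the problem is still hard.

The *stationary HCP* is the following mixed-integer quadratic program:

$$
\begin{aligned}
\min\ \ & \sum_{t=1}^{n+1} q x_t^2+\sum_{t=1}^{n} s^\top z_t\\
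\text{s.t. }\ & x_1=\xi,\quad x_{t+1}=ax_t+c^\top z_t+f, && t\in[n],\\
& \mathbf 1^\top z_t\le 1,\quad z_t\in\{0,1\}^{d_z}, && t\in[n],\\
& \ell\le x_t\le u, && t\in[n+1],
\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R$, $q\ge0$ and $s\ge0$. There are $d_z+1$ modes. The pole $a$ is positive, as it is for any sampled scalar plant. The data are rational and written in binary, and $n$ is written in unary. The decision version asks whether the optimal value is at most a given number, and it belongs to NP.

Problem (1) is the model of [1] with the continuous control fixed at zero, so our lower bounds apply to that model. It has no separate terminal cost or terminal set.

*Contributions.* Table I lists the main results. Each hard case uses the fewest modes possible or one more. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time cut generation closes the relaxation gap for $n$ identical copies of the simplest set in [1]. We also show that the hardness survives unlimited offline computation.

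**Table I.** Complexity of scalar stationary control.

| Problem | Modes | Pole | Complexity |
|---|---|---|---|
| (1) | 2 | in any open interval meeting $(1/2,2)$ | NP-complete |
| (1) | 2 | $a\le 1/2$ or $a\ge2$ | polynomial |
| (1) | 3 | any fixed rational $a\ne1$ | NP-complete |
| (1) | any fixed number | $a=1$ | polynomial |
| steering, free horizon | 3 | any fixed rational $a\notin\{1/2,1,2\}$ | PSPACE-hard |

Section II discusses earlier work. Section III proves the results in Table I, beginning with two modes and moving on to three modes and a free horizon. Section IV applies them to control laws computed offline, and Section V lists the cases left open.

## II. Literature review

Capacitated lot-sizing is NP-hard when the capacities vary over time [2], [3], and polynomial for constant capacities and concave costs [4]. Multi-period quadratic problems with indicators have compact hull descriptions when the input is unrestricted and the state is unbounded [5]. Decision diagrams extend this approach to other structured quadratics [6]. These results do not decide the complexity of (1).

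Earlier hardness results for time-invariant optimal control let the system grow with the instance. Optimal switching between two matrices is NP-hard when their dimension is part of the input [7]. Optimal control of a one-dimensional multi-mode system is NP-complete when the list of modes is part of the input [8].

Scalar plants with finitely many inputs are linked to expansions in non-integer bases. This link is used for controllability in [9] and for the target discounted-sum problem in [10].

The closest result is due to Tang, Zhang and Xia [11]. For each fixed integer $a\ge3$, they prove that reachability under at most $K$ maps $x\mapsto ax+b$ is PSPACE-complete. The absolute constant $K$ is determined by a tile set that simulates a Turing machine, and they leave open how few maps suffice. Section III-E shows that three do, for non-integer slopes as well. As in [11], that proof writes a computation as a stream of digits and excludes errors by divisibility. We know of no earlier hardness result for (1) with two or three modes.

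Several tools below are classical. They include exact cover [12], not-all-equal constraints [13], Sidon sets, and the norm bound for polynomials evaluated at algebraic integers [14]. Random colorings are used to represent graphs by cubes in [15], and hardness under preprocessing goes back to [16].

## III. Complexity of the stationary HCP

In this section, we reduce from *exact cover*. An instance is a family $\mathcal T$ of three-element subsets (triples) of $[m]$, where $m\ge6$ is a multiple of $3$. The question is whether some subfamily partitions $[m]$. This problem is NP-complete [12].

For a mode sequence $z$, let
$$V(z)=\sum_{t=1}^n a^{n-t}c^\top z_t .$$
We say that $(a,c,n,\varepsilon,\Theta)$ *encodes exact cover on $[m]$* if each family $\mathcal T$ has a rational target $\theta_{\mathcal T}\in[-\Theta,\Theta]$ such that
$$
\min_z|V(z)-\theta_{\mathcal T}|\ \begin{cases}\le\varepsilon&\text{if $\mathcal T$ contains an exact cover,}\\ >2\varepsilon&\text{otherwise.}\end{cases}\tag{2}
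$$
A polynomial or power series is *binary* if all its coefficients are $0$ or $1$.

### A. From a target to stationary costs and bounds

Condition (2) singles out the last period. We first show that constant bounds and costs can do the same. A steady drift keeps the bounds inactive until the last period, and the mode costs make the dominant part of the objective telescope.

**Proposition 1.** *Let rational $a\ne1$, $c$, $\varepsilon>0$, $\Theta>0$ and a horizon $n$ be given. One can compute in polynomial time all data of an instance of (1) except $\xi$, with the same pole, horizon and number of modes. For each rational $\theta\in[-\Theta,\Theta]$, one can then compute $\xi$ and $\Gamma$ in polynomial time so that the following hold.*

1. *If $|V(z)-\theta|\le\varepsilon$, then $z$ is feasible and costs at most $\Gamma$.*
2. *If $z$ is feasible and costs at most $\Gamma$, then $|V(z)-\theta|\le2\varepsilon$.*
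3. *With one suitable extra mode, the $(n+1)$-period problem is feasible if and only if $|V(z)-\theta|\le\varepsilon$ for some $z$.*

*Proof.* Subtracting the smallest input from all inputs and relabeling the modes changes $V$ by a constant. Thus we may assume $c\ge0$.

Let $v_1=-\theta a^{-n}$ and $v_{t+1}=av_t+c^\top z_t$, so that $v_{n+1}=V(z)-\theta$. Compute $K>0$ with $|v_t|\le K$ for all $t\le n+2$, all $z$ and all $|\theta|\le\Theta$. Let $\kappa_t=\mu a^t$, where $\mu(1-a)>0$. This sequence decreases, and we take $|\mu|$ so large that $\kappa_t-\kappa_{t+1}>K+\varepsilon$ for $t=n,n+1$. Define
$$E=\sum_{t=1}^{n+1}(|\kappa_t|+K)^2,\qquad R=\frac{E}{a\varepsilon},\qquad \rho=\frac{(a-1)R}{2},$$
and set
$$
\begin{gathered}
q=1,\qquad s=Rc,\qquad f=(1-a)\rho,\qquad \xi=\rho+\kappa_1+v_1,\\
\ell=\rho+\kappa_{n+1}-\varepsilon,\qquad u=\rho+\kappa_1+K+2a\varepsilon .
\end{gathered}
$$
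Then $x_t=\rho+\kappa_t+v_t$. The upper bound always holds, and $x_t>\ell+2\varepsilon$ for $t\le n$. Therefore $z$ is feasible exactly when $v_{n+1}\ge-\varepsilon$.

Summing the recursion for $v_t$ gives
$$(a-1)\sum_{t=1}^{n+1}v_t=av_{n+1}-v_1-\sum_{t=1}^n c^\top z_t .$$
Hence the cost of $z$ equals
$$\Gamma_0+\frac{E}{\varepsilon}\,v_{n+1}+\sum_{t=1}^{n+1}(\kappa_t+v_t)^2,$$
where $\Gamma_0=(n+1)\rho^2+2\rho\sum_{t=1}^{n+1}\kappa_t-Rv_1$. The last sum in the cost lies in $[0,E]$, so claims 1 and 2 hold with $\Gamma=\Gamma_0+2E$.

For claim 3, add the input $u-f-a(\ell+2\varepsilon)$. It sends $x$ to $u+a(x-\ell-2\varepsilon)$. From a state in $[\ell,u]$, it is therefore admissible exactly when $x\le\ell+2\varepsilon$, which excludes the first $n$ periods. In period $n+1$ every original mode gives $x_{n+2}\le\rho+\kappa_{n+2}+K<\ell$. Thus feasibility is equivalent to $\ell\le x_{n+1}\le\ell+2\varepsilon$, that is, to $|v_{n+1}|\le\varepsilon$. ∎

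### B. Two modes with a pole between 1/2 and 2

For $d_z=1$ and $c=1$, the values $V(z)$ are the numbers $P(a)$, where $P$ is binary of degree below $n$. We place $a$ very close to a root of an irreducible polynomial $F$. Meeting the target then forces a congruence modulo $F$, which is a whole system of equations.

Let $L$ be a power of two. Let $U$ have degree $L-1$, all coefficients $\pm1$, and $U(0)=1$. This factor will be chosen later to position the root. Put $d=\lceil384\ln m\rceil+1$, $D=4^dL$, and
$$
G=U\prod_{j=0}^{d-1}\bigl(1+X^{4^jL}\bigr),\qquad F=(1+X^{2D})\,G-2,\qquad n=\deg F+D.\tag{3}
$$
Then $\deg G<D$, the coefficients of $G$ and $F$ lie in $\{0,\pm1\}$, and $n\le Lm^{O(1)}$.

**Proposition 2.** *The polynomial $F$ is irreducible over $\mathbb Q$. For each family $\mathcal T$, one can compute in time polynomial in $m$ and $L$ a polynomial $B$ of degree below $n$, with coefficients in $\{0,\pm1\}$, such that the following are equivalent:*

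1. *$\mathcal T$ contains an exact cover;*
2. *$P\equiv B\pmod F$ for some binary $P$ of degree below $n$.*

*Proof.* Modulo $2$, we have $U\equiv(X+1)^{L-1}$ and $1+X^{2^k}\equiv(X+1)^{2^k}$. Hence $F(X+1)\equiv X^{\deg F}$. Since $G(1)$ is even, $F(1)=2G(1)-2\equiv2\pmod4$. Eisenstein's criterion applies to $F(X+1)$.

*Cubes for triples.* Choose colorings $\chi_1,\dots,\chi_d:[m]\to\{0,1\}$ with $\chi_1\equiv0$ and the following property. For every ordered pair of disjoint triples, some coloring is $0$ on the first and $1$ on the second.

A random coloring serves a given pair with probability $1/64$. The method of conditional expectations therefore finds, in polynomial time, a coloring that serves at least $1/64$ of the pairs not yet served. There are fewer than $m^6$ pairs, so $d-1$ rounds suffice.

For an element $e$ and a triple $\tau$, define points of $\{0,1,2\}^d$ by
$$\pi_e=\bigl(1+\chi_j(e)\bigr)_j,\qquad p_\tau=\Bigl(\min_{i\in\tau}\chi_j(i)+\max_{i\in\tau}\chi_j(i)\Bigr)_j,$$
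and let $\square_\tau=p_\tau+\{0,1\}^d$. These satisfy:

- (a) $\pi_e\in\square_\tau$ if and only if $e\in\tau$.
- (b) Disjoint triples have disjoint cubes.
- (c) $p_\tau\notin\square_{\tau'}$ whenever $\tau'\ne\tau$.
- (d) The first coordinate of each $p_\tau$ is $0$, and that of each $\pi_e$ is $1$.

Properties (b), (d) and the "if" part of (a) follow from the definitions. If $e\notin\tau$, extend $e$ to a triple disjoint from $\tau$. Then some $\chi_j$ is $0$ on $\tau$ and $1$ at $e$. In coordinate $j$, the point $p_\tau$ has value $0$ and $\pi_e$ has value $2$, which proves (a). Every $p_{\tau'}$ with $e\in\tau'$ has value at least $1$ there, which proves (c). In particular, all the points $\pi_e$ and $p_\tau$ are distinct.

*The congruence.* For $w\in\{0,1,2,3\}^d$, write $\langle w\rangle=L\sum_j4^{j-1}w_j$. For $p\in\{0,1,2\}^d$ there are no carries in base $4$, so
$$X^{\langle p\rangle}G=U\sum_{w\in p+\{0,1\}^d}X^{\langle w\rangle}.\tag{4}$$
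Let $W$ be the sum of $X^i$ over those $0\le i<D$ for which $X^{i\bmod L}$ has coefficient $-1$ in $U$. No exponent of $W$ is a multiple of $L$. Set
$$A=\sum_{\tau\in\mathcal T}X^{\langle p_\tau\rangle},\qquad C=\sum_{e\in[m]}X^{\langle\pi_e\rangle},\qquad B=W+A-C+X^{2D}W .$$

The leading coefficient of $F$ is $\pm1$. Thus the integer polynomials of degree below $n$ congruent to $B$ are exactly $B+FQ$ with $Q\in\mathbb Z[X]$ and $\deg Q<D$. We have $B+FQ=P_0+X^{2D}P_1$, where
$$P_1=W+GQ,\qquad P_0=P_1+A-C-2Q.\tag{5}$$
Since $\deg P_0<2D$, the polynomial $B+FQ$ is binary if and only if $P_0$ and $P_1$ are.

Suppose $I\subseteq\mathcal T$ is an exact cover, and take $Q=\sum_{\tau\in I}X^{\langle p_\tau\rangle}$. By (b) and (4), $GQ$ consists of nonoverlapping copies of $U$ starting at multiples of $L$. Hence $P_1$ is binary. The polynomial $P_0$ differs from $P_1$ only at the exponents of $A$ and $C$. At $\langle p_\tau\rangle$, property (c) shows that $P_1$ and $Q$ have the same coefficient $b\in\{0,1\}$, so $P_0$ has coefficient $1-b$. At $\langle\pi_e\rangle$, property (a) shows that $P_1$ has coefficient $1$, so $P_0$ has coefficient $0$. Thus $P_0$ is binary.

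Conversely, suppose $P_0$ and $P_1$ are binary. Since $2Q=P_1-P_0+A-C$ and $Q$ has integer coefficients,
$$Q=\sum_{\tau\in I}X^{\langle p_\tau\rangle}-\sum_{e\in I'}X^{\langle\pi_e\rangle}$$
for some $I\subseteq\mathcal T$ and $I'\subseteq[m]$. If $e\in I'$, then $w=\pi_e+\mathbf 1$ lies in no cube $\square_\tau$ by (d). By (4), the coefficient of $P_1$ at $\langle w\rangle$ would be negative. Hence $I'=\emptyset$.

Now (5) forces the coefficient of $P_1$ at each $\langle\pi_e\rangle$ to be $1$. By (a) and (4), this coefficient counts the triples of $I$ that contain $e$. Therefore $I$ is an exact cover. ∎

The next step passes from an algebraic pole to an interval of poles. Here all intervals are closed, with distinct rational endpoints.

**Proposition 3.** *Fix an interval $J_0\subset(1/2,2)$ that contains none of $2/3$, $1$, $3/2$. Given $m$ and an interval $J\subseteq J_0$, one can compute $n\ge m$, $\varepsilon>0$ and an interval $J'\subseteq J$ of length at most $2^{-n}$ such that $(a,1,n,\varepsilon,2^n)$ encodes exact cover on $[m]$ for every real $a\in J'$. The targets do not depend on the choice of $a\in J'$. All computations, including that of a target, take time polynomial in $m$ and the encoding length of $J$.*

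Appendix A contains the proof. Taking $a$ to be an endpoint of $J'$ and applying Proposition 1 gives the first hardness result.

**Corollary 4.** *Restrict the pole to any open interval that meets $(1/2,2)$. Then (1) is NP-complete with two modes, and its feasibility problem is NP-complete with three modes.*

**Remark 5.** The tolerance in (2) is essential here. For rational $a\ne1$, the equation $P(a)=\theta$ has at most one binary solution of degree below $n$, and divisibility finds it one coefficient at a time. In contrast, Proposition 3 shows that the knapsack problem with weights and profits $1,a,\dots,a^{n-1}$ is NP-hard.

### C. Two modes with any other pole

Outside $(1/2,2)$, each of the weights $1,a,\dots,a^{n-1}$ exceeds the sum of the smaller ones. The coefficients that couple the current state to future modes in the cost have the same property. As a result, the optimal policy is described by few thresholds.

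**Proposition 6.** *With two modes, (1) is solvable in polynomial time whenever $a\le1/2$ or $a\ge2$. The pole may be part of the input.*

The algorithm is in Appendix B. Thus the range in Corollary 4 is exact unless $\mathrm P=\mathrm{NP}$.

### D. Three modes with a fixed pole

With a third mode, the ratio of the two nonzero inputs can carry the constraint system, and the pole need not be tuned. We use two facts.

First, write $a=\nu/\nu'$ in lowest terms and suppose $\nu\ge2$. Every integer power series $H$ converges at $a$ in the ring $\varprojlim\mathbb Z/\nu^k\mathbb Z$. This ring contains the rationals whose denominators are prime to $\nu$, and $a$ is not a zero divisor in it. Therefore
$$H=hX^r+O(X^{r+k})\ \text{ and }\ H(a)=0\quad\Longrightarrow\quad\nu^k\mid h.\tag{6}$$

Second, for a positive integer $M$, let
$$g_i=2Mi^2+i\quad(i\in[M]),\qquad D=g_M+1.\tag{7}$$
The difference $g_j-g_i=(j-i)\bigl(2M(i+j)+1\bigr)$ determines $j-i$ by reduction modulo $2M$. If $i\ne j$, it then determines $i+j$. So the differences with $i\ne j$ are distinct, and their absolute values lie strictly between $M$ and $D$.

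**Proposition 7.** *Fix a positive rational $a\ne1$. Given $m$, one can compute in polynomial time $c\in\mathbb Q^2$, $n$, $\varepsilon$ and $\Theta$ such that $(a,c,n,\varepsilon,\Theta)$ encodes exact cover on $[m]$. Each target is computable in polynomial time.*

*Proof.* Reversing the mode sequence replaces $a$ by $1/a$, up to the factor $a^{n-1}$ in $V$. Hence we may assume $\nu\ge2$.

List all triples of $[m]$ as $\tau_1,\dots,\tau_M$ and use (7). Put $k=(2m+1)D$, $n=k+D$, and
$$F=1+\sum_{e\in[m]}\ \sum_{i:\,e\in\tau_i}X^{2eD-g_i},\qquad C=\sum_{e\in[m]}X^{2eD}.$$
Given $\mathcal T$, define
$$S=\{g_j:\tau_j\in\mathcal T\}\cup\{2eD+g_j-g_i:e\in[m],\ i\ne j\},\qquad W=\sum_{0\le r<k,\ r\notin S}X^r.$$
None of $2eD,\dots,2eD+M$ belongs to $S$.

For $I\subseteq\mathcal T$, let $Q_I=\sum_{\tau_j\in I}X^{g_j}$, and let $\sigma_e$ count the triples of $I$ containing $e$. By the property of (7),
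$$FQ_I-C=\sum_e(\sigma_e-1)X^{2eD}+(\text{a binary polynomial supported in }S).\tag{8}$$

Take $c=(a^k,-F(a))$ and $\theta_{\mathcal T}=-a^kC(a)-F(a)W(a)$. A mode sequence corresponds to binary polynomials $P_1,P_2$ of degree below $n$ with disjoint supports. The number $V(z)-\theta_{\mathcal T}$ is the value at $a$ of
$$X^k(P_1+C)-F\,(P_2-W).\tag{9}$$
If $I$ is an exact cover, then $P_1=FQ_I-C$ and $P_2=W+X^kQ_I$ are admissible by (8), and they make (9) zero.

Conversely, suppose (9) vanishes at $a$. If $P_2-W$ had a term of degree below $k$, the lowest coefficient of (9) would be $\pm1$, contradicting (6). Thus $P_2=W+X^kQ$ with $Q$ binary of degree below $D$. By disjointness, all exponents of $P_1$ below $k$ lie in $S$. Moreover, $H=FQ-C-P_1$ vanishes at $a$.

Below degree $D$, the coefficients of $H$ are those of $Q-P_1$. They lie in $\{0,\pm1\}$, so they vanish by (6). Hence $Q=Q_I$ for some $I\subseteq\mathcal T$.

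By (8), $H$ has coefficient $\sigma_e-1$ at $2eD$, followed by $M$ zeros. All its other coefficients lie in $\{0,\pm1\}$. Since $|\sigma_e-1|\le M<\nu^{M+1}$, implication (6) excludes every possible lowest term. So $H=0$, and $I$ is an exact cover.

Finally, (9) has degree below $2n$, so its nonzero values at $a$ have modulus at least $(\nu')^{-2n}$. Take $\varepsilon=(\nu')^{-2n}/3$ and $\Theta=a^kC(a)+F(a)\sum_{r<k}a^r$. ∎

**Corollary 8.** *For every fixed positive rational $a\ne1$, problem (1) is NP-complete with three modes, and its feasibility problem is NP-complete with four. For $a=1$ and any fixed number of modes, (1) is solvable in polynomial time.*

*Proof.* The hardness follows from Propositions 1 and 7. If $a=1$, the state is determined by how often each mode has been used. Then (1) is a shortest path problem on $O(n^{d_z+1})$ nodes. ∎

### E. Three modes with a free horizon

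A periodic version of the last construction can simulate a computation of any length.

**Proposition 9.** *Fix a positive rational $a\notin\{1/2,1,2\}$. Given $c\in\mathbb Q^2$ and rationals $\xi,\theta$, it is PSPACE-hard to decide whether some finite mode sequence steers the three-mode plant $x_{t+1}=ax_t+c^\top z_t$ from $\xi$ to $\theta$.*

The proof is in Appendix C. For integer $a\ge3$, scaling makes all data integral, and the problem is in PSPACE [11]. Thus reachability between two given integers is PSPACE-complete for three maps $x\mapsto ax+b$.

## IV. Application: control laws computed offline

Parametric programming and learning methods, surveyed in [1], process a plant offline and leave only the dependence on the state to be evaluated online. NP-hardness alone does not limit this approach, since the hard part of an instance might lie in the plant. In our reductions the plant, costs and bounds depend only on $m$.

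**Corollary 10.** *Suppose that for every two-mode choice of $(a,c,f,\ell,u,q,s)$, every $n$ and every $b$, some Boolean circuit maps each feasible $b$-bit initial state of (1) to an optimal first mode. If the circuit size is polynomial in $n$, $b$ and the encoding length of the data, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same holds for three modes and any fixed positive rational pole other than $1$.*

*Proof.* For each $m$, take the data from Proposition 1 combined with Proposition 3 or 7. On input $\mathcal T$, compute $\theta_{\mathcal T}$ and $\xi$. Apply the circuits for horizons $n,n-1,\dots,1$, updating the state exactly after each one. All states have polynomial length. By the principle of optimality, the resulting $z$ is optimal whenever (1) is feasible.

Accept if $|V(z)-\theta_{\mathcal T}|\le2\varepsilon$. By (2) and Proposition 1, this polynomial-size circuit decides exact cover on $[m]$. ∎

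The corollary covers lookup structures and neural networks evaluated with polynomially many bits, however long their construction takes. If the pole may be irrational, one plant is hard to steer for all instance sizes at once.

**Corollary 11.** *There is a dense set of polynomial-time computable reals $a\in(1/2,2)$ with the following property. For the fixed plant $x_1=0$, $x_{t+1}=ax_t+z_t$, $z_t\in\{0,1\}$, it is NP-hard to decide, given $n$ and a rational interval, whether $x_{n+1}$ can lie in that interval.*

*Proof.* Take any $J_0$ as in Proposition 3. Choose an integer $\gamma\ge2$ such that its procedure takes at most $m^\gamma$ steps whenever $J$ has encoding length at most $m$. Let $m_0\ge6$ be a multiple of $3$ that bounds the encoding length of $J_0$. Put $m_{k+1}=m_k^\gamma$, and let $J_{k+1}$ be the interval returned on input $(m_k,J_k)$. By induction, $J_k$ has encoding length at most $m_k$. The nested intervals shrink to a point $a\in J_0$.

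Given $m$, take the least $k$ with $m_k\ge m$. Then $m_k\le\max\{m_0,m^\gamma\}$, so $J_{k+1}$ is computable in time polynomial in $m$. It gives $a$ to within $2^{-m}$. Pad an exact cover instance on $[m]$ to one on $[m_k]$ by adding disjoint new triples. Since $a\in J_{k+1}$, the interval $[\theta_{\mathcal T}-\varepsilon,\theta_{\mathcal T}+\varepsilon]$ from stage $k$ completes the reduction. ∎

## V. Conclusion

The hardness of hybrid control does not require time-varying data, a large state, or many modes. One scalar state, one on/off input and constant data suffice, and the hard positive poles are delimited by $1/2$ and $2$. A third mode makes every fixed positive rational pole hard except that of the integrator.

These are statements about exact solutions. Like the lot-sizing reduction, ours use numbers with polynomially many bits, and they do not exclude fast algorithms at low precision. Three cases remain open:

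- two modes with a fixed rational pole such as $3/2$;
- the poles of Proposition 6 when a continuous control is present;
- steering over a free horizon with pole $1/2$ or $2$.

## Appendix

### A. Proof of Proposition 3

*Positioning a root.* First let $J_0\subset(1,2)$, and write $J=[\beta-\eta,\beta+\eta]$. Put $h=1$ if $J_0\subset(1,3/2)$, and $h=0$ otherwise. Define $U_0=1$, $r_k=U_k(\beta)$, and
$$U_{k+1}=\begin{cases}XU_k-1&\text{if }\beta r_k\ge h,\\ XU_k+1&\text{otherwise.}\end{cases}$$
By induction,
$$U_k(X)=r_k+(X-\beta)X^{k-1}\sum_{i<k}r_iX^{-i}.\tag{10}$$

If $h=1$, then $\beta<3/2$ keeps all $r_i$ in $[0,2]$. The sum in (10) is then at least $r_0=1$ on $J_0$. If $h=0$, then $\beta<2$ keeps all $r_i$ in $[-1,1]$, and $r_1=\beta-1>1/2$. For $k\ge2$ and $X\in J_0$, the sum is then at least
$$1+\frac1{2X}-\frac1{X(X-1)}=\frac{(2X-3)(X+1)}{2X(X-1)}>0 .$$
In both cases it is at least a rational $\gamma_0>0$ that depends only on $J_0$.

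Let $L\ge4$ be the least power of two with $\eta\gamma_0(\min J_0)^{L-2}\ge3$. Then $L=O(1+\log(1/\eta))$. Choose $U=\pm U_{L-1}$ with $U(0)=1$. By (10), $U\ge1$ at one endpoint of $J$ and $U\le-1$ at the other. The product of the factors multiplying $U$ in (3) exceeds $2$ on $J$. Hence $F$ has opposite signs at the endpoints of $J$.

If $J_0\subset(1/2,1)$, apply this construction to the reciprocal interval. Then replace $F$ by $X^{\deg F}F(1/X)$ and each $B$ by $X^{n-1}B(1/X)$. Reversal permutes the binary polynomials of degree below $n$. Thus the conclusions of Proposition 2 persist, and the new $F$ changes sign on $J$.

*The gap.* Set $\varepsilon=2^{-n^2-2}$. Bisection gives an interval $J'\subseteq J$ of length at most $\varepsilon/(n2^n)$ that contains a root $\alpha$ of $F$. Let $a'$ be an endpoint of $J'$, and put $\theta_{\mathcal T}=B(a')$. Then $|\theta_{\mathcal T}|\le2^n$.

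The coefficients of $F$ lie in $\{0,\pm1\}$. Therefore $\alpha$ is an algebraic integer of degree at most $n$, and all its conjugates have modulus below $2$. Let $P$ be binary of degree below $n$, and let $H=P-B$. By irreducibility, $H(\alpha)=0$ if and only if $P\equiv B\pmod F$. Otherwise the norm of $H(\alpha)$ is a nonzero integer. Each conjugate of $H(\alpha)$ has modulus at most $2^{n+1}$, so
$$|H(\alpha)|\ge2^{-(n+1)(n-1)}>4\varepsilon .$$

On $[0,2]$, both $|P'|$ and $|B'|$ are at most $n2^{n-1}$. For every $a\in J'$, it follows that
$$|P(a)-\theta_{\mathcal T}-H(\alpha)|\le\varepsilon.$$
Together with Proposition 2, this gives (2). ∎

### B. Proof of Proposition 6

The case $c=0$ is trivial. Otherwise rescale the state so that $c=1$. Up to a constant, $x_j=\sum_{i<j}a^{j-1-i}z_i$, and each weight exceeds the sum of the smaller ones. Thus $x_j$ increases strictly in the lexicographic order of $(z_1,\dots,z_{j-1})$, read from the largest weight. Each satisfiable bound on $x_j$ is therefore a lexicographic comparison with one fixed word, which binary search finds. If some bound is unsatisfiable, the problem is infeasible.

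Fix $t$. Order all prefixes $(z_1,\dots,z_{t-1})$ by the resulting $x_t$, so that the rank of a prefix is the binary number it represents. For $j>t$, the outcome of a comparison depends on the prefix only through whether it precedes, equals or follows the first $t-1$ letters of the fixed word. Hence the prefixes split into at most $4n+1$ runs of consecutive ranks. Within a run, the same continuations $(z_t,\dots,z_n)$ satisfy the bounds on $x_{t+1},\dots,x_{n+1}$.

The cost of a continuation has the form
$$\phi(x_t)+\psi(z_t,\dots,z_n)+2qx_t\sum_{i=t}^n\omega_iz_i,\qquad \omega_i=a^{i+1-t}\sum_{k=0}^{n-i}a^{2k}.$$
We have $\omega_{i+1}/\omega_i\le\min\{a,1/a\}\le1/2$, and so $\omega_t>\sum_{i>t}\omega_i$. After $\phi$ is removed, continuations with $z_t=1$ have slope at least $2q\omega_t$ in $x_t$. Those with $z_t=0$ have slope at most $2q\omega_t$.

Consider a run on which both values of $z_t$ have feasible continuations. On it, the best cost with $z_t=1$ minus the best cost with $z_t=0$ is nondecreasing in $x_t$. So it is optimal to choose $z_t=1$ below some rank and $z_t=0$ from that rank on. On every other run, a constant choice is optimal.

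Compute these rules for $t=n,n-1,\dots,1$. Once the later rules are known, one forward simulation evaluates either best cost at a given prefix, or detects infeasibility. Binary search over the ranks finds each threshold with $O(n)$ simulations. In total there are $O(n^3)$ simulations, all on numbers of polynomial length. ∎

### C. Proof of Proposition 9

Inverting the three maps and exchanging $\xi$ and $\theta$ replaces $a$ by $1/a$. Hence we may assume $\nu\ge3$.

*A periodic constraint system.* A *clause* consists of three pairs $(i,\delta)\in[M]\times\{0,1\}$ with distinct $i$. Given $m$ clauses and $w^{-1}\in\{0,1\}^M$, call a sequence $w^0,w^1,\ldots\in\{0,1\}^M$ *legal* if, for every $j\ge0$ and every clause, the three values $w_i^{j-\delta}$ are not all equal.

Clauses can evaluate any circuit. With fresh variables $y_1,y_2,y_3$, the clauses $(x,x',y_i)$ for $i=1,2,3$ and $(y_1,y_2,y_3)$ express $x\ne x'$. This gives negation, and it copies values from $w^{j-1}$ to $w^j$ through fresh variables. If a variable $o$ is held at $0$ by copying, the clauses $(x,x',y)$, $(x,y,o)$, $(x',y,o)$ express $y=\neg(x\wedge x')$.

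Take a deterministic polynomial-space machine that decides a PSPACE-complete language. Assume it has a single accepting configuration, which is its own successor. Let $w^{-1}$ hold the initial configuration. Let the clauses require $w^j$ to hold the successor of the configuration in $w^{j-1}$, and forbid rejecting configurations.

If the machine rejects, there is no infinite legal sequence. If it accepts, some legal sequence is eventually equal to $w^*$, where $w^*$ encodes the step from the accepting configuration to itself. In either case $w^*$ is computable in polynomial time and may legally follow itself.

*The plant.* Use (7), and put $N=3(2m+1)D$. Call $r\ge0$ a *variable position* if $r\equiv3g_i\pmod N$ for some $i$. Call $r$ *blocked* if it is neither a multiple of $3$ nor one more than a variable position. Observe that
$$r\text{ is neither variable nor blocked}\quad\Longrightarrow\quad r+1\text{ is blocked}.\tag{11}$$
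Number the clauses $e=1,\dots,m$, and define
$$
\begin{gathered}
F_\delta=\sum_e\ \sum_{i:\,(i,\delta)\text{ in clause }e}X^{3(2eD-g_i)},\qquad F=X+F_0+X^NF_1,\\
B=\sum_{r<N\text{ blocked}}X^r-\sum_eX^{6eD}.
\end{gathered}
$$
For any sequence $w$, let $Q_j=\sum_iw_i^jX^{3g_i}$ and $Q=\sum_{j\ge0}X^{jN}Q_j$. With $\Psi=B/(1-X^N)+F_1Q_{-1}$, set
$$\Phi=\Psi+FQ=\sum_{j\ge0}X^{jN}\bigl(B+XQ_j+F_0Q_j+F_1Q_{j-1}\bigr).$$

The series $\Phi$ has coefficient $1$ at blocked positions and $0$ at variable positions. Its coefficient at $jN+6eD$ is the number of ones in clause $e$ at step $j$, minus one. All other coefficients are $0$ or $1$, by the property of (7) and the distinctness of the indices in a clause. Thus $\Phi$ has coefficients in $\{-1,0,1,2\}$, and it is binary exactly when $w$ is legal.

Take $c=(1,-F(a))$ and $\theta=\Psi(a)$. With $Q_*=\sum_iw_i^*X^{3g_i}$, let $\xi$ be the value at $a$ of
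$$\frac{B+(X+F_0+F_1)Q_*}{1-X^N}-F\,\frac{Q_*}{1-X^N}.\tag{12}$$
The two fractions in (12) are binary series with disjoint supports.

*Correctness.* The plant satisfies
$$x_{n+1}=\sum_{r<n}a^rc^\top z_{n-r}+a^n\xi.\tag{13}$$
Suppose the machine accepts, and take a legal sequence that is eventually $w^*$. Then $\theta=\Phi(a)-F(a)Q(a)$, where $\Phi$ and $Q$ are binary with disjoint supports. From some multiple $n$ of $N$ on, their coefficients agree with those of the two fractions in (12). By (13), their first $n$ coefficients give a mode sequence that steers $\xi$ to $\theta$.

Conversely, suppose $\xi$ can be steered to $\theta$. Substituting (12) into (13) gives binary series $P_1,P_2$ with disjoint supports such that $H=\Psi+FP_2-P_1$ vanishes at $a$. Define $w$ by the coefficients of $P_2$ at the variable positions, and call every other term of $P_2$ *stray*.

We show by induction on $r\ge0$ that $H_r=0$ and that there is no stray term of degree $r-1$. Subscripts here denote coefficients. All exponents of $F-X$ are at least $2$, so the induction hypothesis gives
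$$H_r=\Phi_r+\iota-(P_1)_r,$$
where $\iota\in\{0,1\}$ indicates a stray term of degree $r-1$. By (6), $\nu$ divides $H_r$.

If $\iota=1$, then $(P_1)_{r-1}=0$ by disjointness, and $H_{r-1}=0$ gives $\Phi_{r-1}=0$. So $r-1$ is neither variable nor blocked. By (11), $\Phi_r=1$. Then $H_r\in\{1,2\}$, which is impossible because $\nu\ge3$. Hence $\iota=0$. Now $|H_r|\le2<\nu$, so $H_r=0$.

It follows that $\Phi=P_1$ is binary. Thus $w$ is an infinite legal sequence, and the machine accepts. ∎

## References

[1] J. Lee, H. Im, and A. Atamtürk, "Strong formulations for hybrid system control," arXiv:2412.11541.

[2] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan, "Deterministic production planning: Algorithms and complexity," *Management Science*, vol. 26, 1980.

[3] G. R. Bitran and H. H. Yanasse, "Computational complexity of the capacitated lot size problem," *Management Science*, vol. 28, 1982.

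[4] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Management Science*, vol. 18, 1971.

[5] J. Lee, A. Gómez, and A. Atamtürk, "Convexification of multi-period quadratic programs with indicators," arXiv:2412.17178.

[6] S. Choi, S. Fattahi, A. Gómez, S. Han, and L. Lozano, "Convexification of mixed-integer quadratic optimization via decision diagrams," arXiv:2608.22815.

[7] Z. Wu and Q. He, "Optimal switching sequence for switched linear systems," arXiv:1805.04677.

[8] M. A. A. Mousa, S. Schewe, and D. Wojtczak, "Optimal control for multi-mode systems with discrete costs," arXiv:1706.09886.

[9] Y. Chitour and B. Piccoli, "Controllability for discrete systems with a finite control set," *Mathematics of Control, Signals and Systems*, vol. 14, 2001.

[10] U. Boker, T. A. Henzinger, and J. Otop, "The target discounted-sum problem," in *Proc. LICS*, 2015.

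[11] R. Tang, Y. Zhang, and Y. Xia, "Stateless affine reachability over the integers is PSPACE-complete," arXiv:2612.48561.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[13] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. STOC*, 1978.

[14] A. M. Garsia, "Arithmetic properties of Bernoulli convolutions," *Transactions of the American Mathematical Society*, vol. 102, 1962.

[15] L. S. Chandran, M. C. Francis, and N. Sivadasan, "Representing graphs as the intersection of axis-parallel cubes," arXiv preprint, 2006.

[16] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Transactions on Information Theory*, vol. 36, 1990.
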